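\documentclass[runningheads]{llncs}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kh}{\hat{\mathcal{K}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Val}{\mathrm{Val}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\texorpdfstring{One Round Trip vs. Two Round Trips\\\sf\large Knowledge, Argumentation and the Continuum Hypothesis}{One Round Trip vs. Two Round Trips}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Round Trip vs. Two Round Trips}
\institute{}

\maketitle

\begin{abstract}
Wang and Fujieda generate an argument Kripke model from an epistemic one and an epistemic Kripke model from an argument one, and they prove that the round trip preserves knowledge of literals. This paper asks how complex nested knowledge becomes when the trip is made once, or repeatedly, from a computable model with countably many propositions and finitely many agents. We find the exact worst case. The true possibility statements of modal depth $n$ form a $\Sigma^0_n$ set before the trip, a $\Sigma^2_n$ set after one trip ($n\geq2$), and a $\Sigma^1_{n-2}$ set after two or more trips ($n\geq3$). A single infinite two-agent model attains all these bounds, so its theory passes from first-order arithmetic up to third-order arithmetic and then down to second-order arithmetic, where it stays. We also construct a computable model in which the true formula $\K_a\K_b(p\to q)$ survives the round trip if and only if the continuum hypothesis fails. No such dependence on set theory occurs at depth one.
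\end{abstract}

\section{Introduction}\label{sec.int}

A vector carried around a closed loop on a sphere may come home pointing in a new direction, and the discrepancy measures the curvature that the loop encloses. A pair of translations between two theories can be examined in the same way, by going there and back and measuring what has changed. Wang and Fujieda \cite{Wang22} provide such a pair for knowledge and argumentation. In one direction, sets of possible worlds become arguments. In the other, maximal filters of arguments, ordered by attack power, become possible worlds. Their duality theorem says that the round trip preserves the facts and each agent's knowledge of literals. They name $\K_i(p\to q)$ and $\K_i\K_jp$ as formulae that it does not cover.

The round trip is modelled on the ultrafilter extension, which preserves every modal formula \cite{Blackburn01}. It is therefore natural to wonder how far from the original the result can be. \textit{Suppose that an algorithm describes the original model completely. How hard is it to tell what the agents know after the round trip, and what happens if the trip is repeated?}

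Our answer, for computable models with finitely many agents, is the following table. It bounds the complexity of the true formulae $\neg\K_i\neg\psi$ of a given modal depth, and one infinite two-agent model attains every $\Sigma$ entry.
\begin{center}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|ccc}
 & depth $1$ & depth $2$ & depth $n\geq3$\\\hline
no round trip & $\Sigma^0_1$ & $\Sigma^0_2$ & $\Sigma^0_n$\\
one round trip & arithmetical & $\Sigma^2_2$ & $\Sigma^2_n$\\
two or more round trips & arithmetical & arithmetical & $\Sigma^1_{n-2}$
\end{tabular}
\end{center}
The first row is routine. The second shows that as soon as modalities are nested, each of them can act as a quantifier over sets of reals. In particular, whether Alice still knows that Bob knows $p\to q$ can depend on the continuum hypothesis (CH). The third shows that a further trip lowers the worst case. Our examples are models in which every agent observes a fixed set of propositions, as in \cite{Hoek11}. For finite models of this kind the round trip preserves all formulae, so the phenomenon belongs entirely to the infinite.

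Modal and epistemic treatments of Dung's theory \cite{Dung95} include \cite{Grossi10,Proietti21}, but the duality theorem of \cite{Wang22} is the only published result on this round trip that we know of. The complexity of infinite argumentation has been studied by Andrews and San Mauro \cite{Andrews25a,Andrews25b} and by Xu and Luo \cite{Xu26}. They treat Dung's semantics on countable frameworks, and their problems lie within the first two levels of the analytical hierarchy. Green \cite{Green12} studies the descriptive complexity of common knowledge. Thomason \cite{Thomason75} reduces second-order logic to modal consequence over frames, where one quantifies over all valuations. Here, in contrast, one formula is evaluated at one world under one valuation. The classical coding tools that we borrow are credited where they are used. The main new step is Lemma~\ref{lem.key}, in which the \textit{maximality} of a filter performs a universal quantification over the reals at no cost in modal depth.

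We proceed as follows. Section~\ref{sec.pre} recalls the definitions, and Section~\ref{sec.trip} describes the iterated round trips. Section~\ref{sec.code} encodes third-order arithmetic into maximal filters. Section~\ref{sec.exa} works out the example involving CH. Section~\ref{sec.hie} proves the hierarchy theorem summarized above. Section~\ref{sec.dis} discusses sharpness, and Section~\ref{sec.con} concludes.

\section{Preliminaries}\label{sec.pre}

We work in ZFC. Let $P$ be a countable set of propositions and $I$ a finite set of agents. Epistemic formulae are given by $\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi$, and $\Kh_i$ abbreviates $\neg\K_i\neg$. The \textit{depth} of a formula is its greatest number of nested modalities.

An epistemic Kripke model $\M=(S,E,F)$ has an equivalence relation $E(i)$ on $S$ for each $i\in I$ and a set $F(p)\subseteq S$ for each $p\in P$, with the usual semantics. We call $F(p)$ and $S\setminus F(p)$ the \textit{sides} of $p$. Every model comes with a current world $s$, and $\M\vDash\phi$ means $\M,s\vDash\phi$. We keep the two standing assumptions of the duality theorem in \cite{Wang22}. First, every proposition is true at $s$. Second, the model is nontrivial, which amounts to some proposition being false somewhere.

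\begin{definition}[Round Trip \cite{Wang22}]\label{def.trip}
The argument Kripke model $\N_g=(\W,A,G)$ generated from $\M$ is given by:
\begin{itemize}
    \item $\W$ is the set of nonempty subsets of $S$.
    \item $(U,V)\in A(p)$, read ``$V$ attacks $U$ on $p$'', iff some side of $p$ includes $V$ but not $U$.
    \item $G(i)$ consists of the supersets of the $E(i)$-class of $s$.
\end{itemize}
Put $U\leq V$ iff $(W,V)\in A(p)$ implies $(W,U)\in A(p)$ for all $p$ and $W$. A filter is a nonempty, upward closed, downward directed subset of $\W$. The epistemic Kripke model $\M_{gg}=(S',E',F')$ is given by:
\begin{itemize}
    \item $S'$ is the set of proper filters that are included in no other filter.
    \item $(\U,\V)\in E'(i)$ iff $\U\cap G(i)=\V\cap G(i)$.
    \item $\U\in F'(p)$ iff $\exists U\in\U\,\forall V\in\U\,(V\leq U\to(V,\{s\})\notin A(p))$.
\end{itemize}
Its current world is $\tau(s)$, where $\tau(t)=\{U\in\W\mid\{t\}\leq U\}$.
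\end{definition}
We write $\M^0=\M$ and $\M^{k+1}=(\M^k)_{gg}$. Lemma~\ref{lem.one} will confirm that the standing assumptions persist.

\begin{definition}[Observation Model]
Let $O_i=\{p\in P\mid\M\vDash\K_ip\}$. We call $\M$ an observation model iff each $E(i)$ is the relation of agreeing on all propositions in $O_i$.
\end{definition}

\begin{definition}[Computable Model]
$\M$ is computable iff $S$ and $P$ are decidable sets of numbers and the relations $t\in F(p)$ and $(t,t')\in E(i)$ are decidable. For such a model, $T^k_n$ is the set of formulae $\Kh_i\psi$ of depth at most $n$ such that $\M^k\vDash\Kh_i\psi$.
\end{definition}

A \textit{real} is a member of $\omega^\omega$, and a \textit{string} is a member of $\omega^{<\omega}$. Third-order arithmetic has variables for numbers, reals and sets of reals. Its atomic formulae are statements $y\in\X$ and equations between number terms, in which reals may be applied to numbers. The classes $\Sigma^0_n$ and $\Sigma^1_n$ are as usual \cite{Rogers67}. A $\Sigma^2_n$ formula has $n$ alternating quantifiers over sets of reals, the first existential, followed by a formula that quantifies only over numbers and reals. We write alternating prefixes as $\exists\neg\exists\cdots\neg\exists$. For each of these classes $\Gamma$, a set is $\Gamma$-complete iff it is many-one equivalent to the set of true $\Gamma$ sentences.

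\section{From Knowledge Back to Knowledge}\label{sec.trip}

We first remove the attack relations from the description of $\M^1$. Call a subset of $S$ \textit{convex} if it is an intersection of sides, possibly infinitely many or none. Let $h(U)$ be the least convex set including $U$.

\begin{lemma}\label{lem.hull}
For any $U,V\in\W$, $U\leq V$ iff $h(U)\subseteq h(V)$.
\end{lemma}
\begin{proof}
The right-hand condition says that every side including $V$ includes $U$, which clearly gives $U\leq V$. Conversely, let $U\leq V$, and let $H\neq S$ be a side of $p$ including $V$. Then $V$ attacks $S\setminus H$ on $p$, and hence so does $U$. The only side of $p$ that does not include $S\setminus H$ is $H$, so $U\subseteq H$.
\end{proof}

Call a family of sets \textit{centred} if all its finite subfamilies have nonempty intersection. By Lemma~\ref{lem.hull}, a filter is determined by its convex members, these form a centred family, and every centred family of convex sets generates a filter. Every filter is proper, since some proposition has two nonempty sides. Hence \textit{we identify the worlds of $\M^1$ with the maximal centred families of convex sets}, as in Wallman's construction \cite{Wallman38}. Then $\tau(t)$ consists of the convex sets containing $t$; it is maximal because every convex set meeting $h(\{t\})$ contains $t$.

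We shall use three immediate facts.
\begin{itemize}
    \item Every centred family of convex sets extends to a world of $\M^1$.
    \item A world $\U$ is closed under finite intersections, and it contains every convex set that meets all of its members.
    \item A world $\U$ extends to an ordinary ultrafilter on $S$, which we call a \textit{lift} of $\U$. The convex members of a lift are exactly the members of $\U$. In particular, $\U$ contains exactly one side of each proposition.
\end{itemize}
From now on, ``ultrafilter'' has its ordinary meaning. For $Q\subseteq P$, let $F(Q)=\bigcap_{p\in Q}F(p)$.

\begin{lemma}\label{lem.one}
For any worlds $\U,\V$ of $\M^1$:
\begin{enumerate}
    \item $\U\in F'(p)$ iff $F(p)\in\U$.
    \item $(\U,\V)\in E'(i)$ iff $\U$ and $\V$ contain the same sets $F(Q)$ with $Q\subseteq O_i$.
    \item $(\tau(s),\U)\in E'(i)$ iff $F(O_i)\in\U$.
\end{enumerate}
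Moreover, $\M^1$ satisfies the standing assumptions and has the same sets $O_i$ as $\M$.
\end{lemma}
\begin{proof}
Since $s\in F(p)$, we have $(V,\{s\})\notin A(p)$ iff $V\subseteq F(p)$. So any witness $U$ in the definition of $F'(p)$ is included in $F(p)$, and $F(p)$ is itself a witness whenever it lies in $\U$. This gives item~1. The sets $h(U)$ with $U\in G(i)$ are exactly the sets $F(Q)$ with $Q\subseteq O_i$, which gives item~2. All of these belong to $\tau(s)$, and $F(O_i)$ is the least of them, which gives item~3.

By item~1, $\tau(t)$ satisfies the same propositions as $t$, so the standing assumptions persist. By item~3, every $p\in O_i$ is known to $i$ at $\tau(s)$. If $p\notin O_i$, then $p$ fails at some $t\in F(O_i)$, and $\tau(t)$ shows that $p$ is not known to $i$ at $\tau(s)$.
\end{proof}

Let $\Val\subseteq2^P$ be the set of valuations occurring in $\M$, and let $\overline{\Val}$ be its closure in the product topology. Let $\overline{\M}$ be the model whose worlds are the members of $\overline{\Val}$, whose relation for $i$ is agreement on $O_i$, and whose current world is the valuation of $s$.

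\begin{proposition}\label{pro.two}
$\M^k\cong\overline{\M}$ for every $k\geq2$. If $\Val$ is closed, then also $\M^1\cong\overline{\M}$.
\end{proposition}
\begin{proof}
A valuation lies in $\overline{\Val}$ iff the sides it selects form a centred family. So the valuations occurring in $\M^1$ are exactly those in $\overline{\Val}$.

Suppose $\Val$ is closed. Then any world $\U$ has the valuation of some $t\in S$. Each member of $\U$ is an intersection of sides belonging to $\U$, so it contains $t$. By maximality $\U=\tau(t)$. Thus the worlds of $\M^1$ correspond bijectively to valuations, and by Lemma~\ref{lem.one} the relation $E'(i)$ is agreement on $O_i$. This proves the second claim. The first follows by applying the second to $\M^{k-1}$.
\end{proof}

\begin{remark}\label{rem.fin}
In an observation model, sending each world to its valuation is a bisimulation onto $\Val$ with the relations of agreement on $O_i$. So if $\Val$ is closed, and in particular if the model is finite, the round trip of an observation model preserves \textit{every} formula.
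\end{remark}

\section{From Arithmetic to Knowledge}\label{sec.code}

All our examples have two agents $a,b$ and share one format. Let $\Omega$ be the disjoint union of the set $\omega\times\omega$ of \textit{pairs} and the set $\omega^{<\omega}$ of strings.

\begin{definition}[Layered Model]\label{def.lay}
Suppose we are given countably many disjoint sets, called layers, whose members are called states, and observations $o_a(t),o_b(t)\subseteq\Omega$ for each state $t$. Let $S$ consist of these states and three more, $s,t_a,t_b$, with
\[o_a(s)=o_b(s)=o_a(t_a)=o_b(t_b)=\emptyset,\qquad o_b(t_a)=o_a(t_b)=\Omega.\]
Put $(t,t')\in E(i)$ iff $o_i(t)=o_i(t')$. The propositions are:
\begin{itemize}
    \item $p_{i,c}$ for each agent $i$ and each $c\in\Omega$, true at $t$ iff $c\notin o_i(t)$.
    \item $p_L$ for each layer $L$, true exactly on $L\cup\{s\}$.
    \item $q$, true only at $s$.
\end{itemize}
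\end{definition}
Here $O_i=\{p_{i,c}\mid c\in\Omega\}$, because $t_i$ falsifies all other propositions. Hence a layered model is an observation model. The formula $\lambda_L=p_L\land\neg q$ defines $L$. So $L$ is convex, and a world of $\M^1$ satisfies $\lambda_L$ iff it contains $L$.

For $Q\subseteq\Omega$, consider the convex set $N_i(Q)=\{t\mid o_i(t)\cap Q=\emptyset\}$. We say that a world $\U$ of $\M^1$ \textit{$i$-avoids} $Q$ if $N_i(Q)\in\U$. By Lemma~\ref{lem.one}, two worlds are $E'(i)$-related iff they $i$-avoid the same sets. A union of two sets is avoided iff both are, so sets of pairs and sets of strings can be examined separately.

Pairs will carry sets of reals from one layer to the next. For a tuple $\bar d=(d_1,\ldots,d_k)$ of numbers, let $\gamma(\bar d)=\{(1,d_1),\ldots,(k,d_k)\}$.

\begin{lemma}\label{lem.mar}
Suppose each state of a layer $L$ carries a tuple $\bar d\in\omega^k$, and one fixed agent observes exactly the pairs in $\gamma(\bar d)$ there. Then the sets $L_{j,B}=\{t\in L\mid d_j\in B\}$ are convex, and for any world $\U\ni L$:
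\begin{enumerate}
    \item $u_j=\{B\subseteq\omega\mid L_{j,B}\in\U\}$ is an ultrafilter, called the $j$-th marginal of $\U$.
    \item If the pairs observed by agent $i$ on $L$ are those in $\gamma(d_1,\ldots,d_l)$, then the sets of pairs that $\U$ $i$-avoids determine, and are determined by, $u_1,\ldots,u_l$.
\end{enumerate}
If every tuple is carried by some state, then any $k$ ultrafilters on $\omega$ are the marginals of some world containing $L$.
\end{lemma}
\begin{proof}
If $i'$ is the fixed agent, then $L_{j,B}=L\cap N_{i'}(\{j\}\times(\omega\setminus B))$, which is convex. Passing to a lift gives item~1. It also shows that $\U$ $i$-avoids $Q\subseteq\omega\times\omega$ iff $\{d\mid(j,d)\in Q\}\notin u_j$ for all $1\leq j\leq l$, which gives item~2. For the last claim, extend the centred family consisting of $L$ and the sets $L_{j,B}$ with $B\in u_j$.
\end{proof}

Enumerate the finite sets of strings effectively, and let $[d]$ be the set of reals extending a member of the $d$-th one. For an ultrafilter $u$ on $\omega$, define
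\[\lim u=\{x\in\omega^\omega\mid\{d\mid x\in[d]\}\in u\}.\]
Any set $\X$ of reals agrees with some $[d]$ on any given finite set of reals. So the sets $\{d\mid x\in[d]\leftrightarrow x\in\X\}$, for $x\in\omega^\omega$, form a centred family, and \textit{every set of reals is $\lim u$ for some $u$}. This is the classical independent family argument \cite{Hausdorff36}.

Next we put third-order sentences into a form suited to this coding. It is a variant of Kleene's normal form for higher types \cite{Kleene59}, and we include the proof.

\begin{definition}[Test]
An $n$-test $\theta$ is a computable sequence of formulae $\theta_l(\X_1,\ldots,\X_n,x)$, $l\in\omega$. Each is a Boolean combination of statements $g(x)\in\X_j$ and $g(x)(0)=0$, where the $g$ are total computable maps on $\omega^\omega$, given by programs. A real $x$ refutes $\bar\X=(\X_1,\ldots,\X_n)$ iff $\theta_l(\bar\X,x)$ holds for all $l$. We say that $\bar\X$ passes $\theta$ iff no real refutes it.
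\end{definition}

\begin{lemma}\label{lem.nf}
From a $\Sigma^2_n$ sentence, $n\geq1$, one can compute an $n$-test $\theta$ such that the sentence is equivalent to $\exists\X_1\neg\exists\X_2\cdots\neg\exists\X_n(\bar\X\text{ passes }\theta)$.
\end{lemma}
\begin{proof}
Write the sentence as $\exists\X_1\neg\exists\X_2\cdots\neg\exists\X_n\Theta$. Replacing numbers by first entries of reals, we may take $\Theta$ to be $\forall y_1\exists z_1\cdots\forall y_r\exists z_r\,\mu$, where the variables range over reals and $\mu$ is quantifier-free. Fix a computable injective coding $\langle\cdot\rangle$ of tuples by reals, and abbreviate $\langle e,k,c,y_1,\ldots,y_e\rangle\in\Z$ by $\Z_e(k,c)$. Then $\Theta$ holds iff there is a set $\Z$ of reals such that, for all $\bar y$ and $\bar z$:
\begin{enumerate}
    \item for all $1\leq e\leq r$ and all $k$, there is $c$ with $\Z_e(k,c)$;
    \item if $\Z_e(k,z_e(k))$ for all $1\leq e\leq r$ and all $k$, then $\mu$ holds.
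\end{enumerate}
Indeed, given Skolem functions $f_e$ for $\Theta$, let $\Z_e(k,c)$ say that $f_e(y_1,\ldots,y_e)(k)=c$. Conversely, taking the least $c$ in condition~1 defines Skolem functions, by condition~2.

Decode each real $x$ computably as a tuple $(e^*,k,\bar y,\bar z)$ with $0\leq e^*\leq r$, so that every such tuple occurs. Let $\theta_l$ be
\[\bigvee_{e=1}^r\big(e^*=e\land\neg\Z_e(k,l)\big)\ \lor\ \Big(e^*=0\land\neg\mu\land\bigwedge_{e=1}^r\Z_e(l,z_e(l))\Big).\]
Some $x$ satisfies all $\theta_l$ iff condition~1 or condition~2 fails. Finally, merge $\X_n$ and $\Z$ into one variable by prefixing their members with $0$ and $1$ respectively.
\end{proof}

Tests have two useful properties. First, for fixed $l$ and $x$, the truth of $\theta_l(\bar\X,x)$ depends on finitely many membership facts about $\bar\X$. Second, writing $[\bar d]=([d_1],\ldots,[d_n])$, there is an algorithm with oracle $x$ that decides $\theta_l([\bar d],x)$. Say that a string $\sigma$ \textit{confirms} $(\bar d,m)$ if, for every $l<m$, this algorithm accepts within $|\sigma|$ steps using only $\sigma$ as its oracle. Confirmation is decidable and passes to extensions of $\sigma$. Some prefix of $x$ confirms $(\bar d,m)$ iff $\theta_l([\bar d],x)$ holds for all $l<m$.

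Strings will detect refutations. Two strings are \textit{comparable} if one extends the other. A set of strings is \textit{bounded} if their lengths are bounded. Put
\[Z_m=\{\rho\in\omega^{<\omega}\mid|\rho|\geq m\},\qquad Z_{m,\sigma}=\{\rho\in Z_m\mid\rho\text{ is incomparable with }\sigma\}.\]

\begin{definition}[Test Layer]
Given an $n$-test $\theta$ and an agent $i$, the layer $L_\theta$ has two kinds of states, where $\bar d\in\omega^n$ and $m$ is positive and even:
\begin{itemize}
    \item plain states $(\bar d,m)$, at which $i$ observes $\gamma(d_1,\ldots,d_{n-1})\cup Z_m$.
    \item objections $(\bar d,m,\sigma)$, with $\sigma$ nonempty and confirming $(\bar d,m)$, at which $i$ observes $\gamma(d_1,\ldots,d_{n-1})\cup Z_{m,\sigma}$.
\end{itemize}
At both kinds of states the other agent observes $\gamma(\bar d)$.
\end{definition}

\begin{remark}\label{rem.dec}
At either kind of state, $m$ is the least length of a string observed by $i$. At an objection, the sufficiently long strings not observed by $i$ are exactly the extensions of $\sigma$; at a plain state there are none. So the observed strings determine the kind of state, $m$ and $\sigma$. In particular, equality of observations is decidable.
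\end{remark}

Call a world \textit{regular} if the sets of strings that it $i$-avoids are exactly the bounded ones, where $i$ is the agent chosen for the test layer. The next lemma holds in any layered model having $L_\theta$ among its layers.

\begin{lemma}\label{lem.key}
Let $u_1,\ldots,u_n$ be ultrafilters on $\omega$, and let $\X_j=\lim u_j$. There is a regular world containing $L_\theta$ with marginals $u_1,\ldots,u_n$ iff $\bar\X$ passes $\theta$.
\end{lemma}
\begin{proof}
Write $L=L_\theta$. By the first property of tests and the definition of $\lim$, any world $\U\ni L$ with these marginals satisfies:
\begin{quote}
$(\dag)$ For every real $x$ and number $k$, each member of $\U$ contains a state of $L$ such that $\theta_l([\bar d],x)\leftrightarrow\theta_l(\bar\X,x)$ for all $l<k$.
\end{quote}

Suppose first that $\bar\X$ passes. Consider the convex sets $L_{j,B}$ for $B\in u_j$, together with the convex sets $L\cap N_i(\omega^{<k})=\{t\in L\mid m\geq k\}$ for $k\in\omega$. The plain states show that this family is centred. Extend it to a world $\U$. Then $\U$ has the required marginals and avoids every bounded set of strings.

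Assume that $\U$ also avoids an unbounded set $Q$ of strings. Then $C=L\cap N_i(Q)$ belongs to $\U$. It contains only objections, because $Q$ meets every $Z_m$. Given $(\bar d,m,\sigma)$ and $(\bar d',m',\sigma')$ in $C$, take $\rho\in Q$ of length greater than $m,m',|\sigma|,|\sigma'|$. Since $\rho\notin Z_{m,\sigma}\cup Z_{m',\sigma'}$, it extends both $\sigma$ and $\sigma'$, so these are comparable. Hence all the strings $\sigma$ occurring in $C$ are prefixes of one real $x$.

Fix $l$. Applying $(\dag)$ to $\{t\in C\mid m>l\}\in\U$ gives an objection $(\bar d,m,\sigma)\in C$ with $m>l$ and $\theta_l([\bar d],x)\leftrightarrow\theta_l(\bar\X,x)$. As $\sigma$ is a prefix of $x$ confirming $(\bar d,m)$, both sides are true. Since $l$ was arbitrary, $x$ refutes $\bar\X$, a contradiction. So $\U$ is regular.

Conversely, suppose that $\U\ni L$ is regular with the given marginals, and assume that $x$ refutes $\bar\X$. Let $Q_x$ be the set of prefixes of $x$. We show that $N_i(Q_x)$ meets every $C\in\U$. We may assume $C\subseteq L$.

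For a string $\rho$, the proposition $p_{i,\rho}$ cannot be false throughout $C$, because $\U$ avoids $\{\rho\}$. Let $Q$ be the set of strings $\rho$ for which $p_{i,\rho}$ is true throughout $C$. Then $C\subseteq N_i(Q)$, so $\U$ avoids $Q$, and hence $Q$ is bounded. Choose a positive even $m$ exceeding all the lengths in $Q$. By $(\dag)$, some $t\in C$ carries a tuple $\bar d$ with $\theta_l([\bar d],x)$ for all $l<m$. Choose a nonempty prefix $\sigma$ of $x$ confirming $(\bar d,m)$, and let $t'$ be the objection $(\bar d,m,\sigma)$.

The states $t$ and $t'$ can differ only on propositions $p_{i,\rho}$ with $\rho$ a string, and $t'$ satisfies $p_{i,\rho}$ for all $\rho\in Q$. So $t'$ satisfies every literal that holds throughout $C$. As $C$ is convex, $t'\in C$. Also $t'\in N_i(Q_x)$, since every prefix of $x$ is comparable with $\sigma$.

By maximality, $N_i(Q_x)\in\U$. But $Q_x$ is unbounded, contradicting regularity.
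\end{proof}

It remains to let a modality ask for a regular world.

\begin{definition}[Probe Layer]
Let $M$ be an infinite set of positive numbers. A probe layer for $L_\theta$ has the states $(\bar d,m)\in\omega^{n-1}\times M$, at which agent $i$ observes $\gamma(\bar d)\cup Z_m$. The other agent's observations may be arbitrary.
\end{definition}

\begin{lemma}\label{lem.probe}
A world containing a probe layer either is regular or, for some $m_0\in M$, $i$-avoids exactly those sets of strings that are disjoint from $Z_{m_0}$. Regular worlds containing the layer exist with any prescribed marginals.
\end{lemma}
\begin{proof}
Call the layer $L$. It is disjoint from $N_i(Q)$ for every unbounded set $Q$ of strings, so no such set is avoided. If a lift contains the set of states with $m=m_0$, the second alternative holds. If this happens for no $m_0$, the lift contains $L\cap N_i(\omega^{<k})$ for every $k$, and the world is regular. For the last claim, extend the centred family consisting of these sets and the sets $L_{j,B}$ with $B\in u_j$.
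\end{proof}

\section{A Concrete Example: Arguing over the Continuum}\label{sec.exa}

\begin{example}\label{exa.ch}
CH holds iff the reals have a linear order in which every element has countably many predecessors. A countable sequence of reals is coded by one real, so this is a $\Sigma^2_1$ sentence. Let $\theta$ be its $1$-test from Lemma~\ref{lem.nf}. For Alice ($a$) and Bob ($b$), take the layered model $\M$ with two layers:
\begin{itemize}
    \item the test layer $L_\theta$, with $i=b$.
    \item a probe layer $L_0$ whose states are the \textit{odd} numbers $m$, at which Bob observes $Z_m$ and Alice observes $\emptyset$.
\end{itemize}
Write $p$ for $p_{L_\theta}$. By Remark~\ref{rem.dec}, $\M$ is a computable observation model.
\end{example}

\begin{theorem}\label{the.ch}
In Example~\ref{exa.ch}, the formula $\K_a\K_b(p\to q)$ is true in $\M$, is true in $\M^1$ iff CH fails, and is false in $\M^k$ for all $k\geq2$.
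\end{theorem}
\begin{proof}
The formula says that no world satisfying $\lambda_{L_\theta}$ is reached by an $a$-step followed by a $b$-step.

In $\M$, Alice's current class is $\{s,t_a\}\cup L_0$. At these states, Bob either observes nothing or observes strings whose least length is zero or odd. On $L_\theta$ that least length is positive and even. So the formula is true.

In $\M^1$, a world in Alice's current class contains $\{s,t_a\}\cup L_0$ by Lemma~\ref{lem.one}. Passing to a lift, we see that it is $\tau(s)$, or is $\tau(t_a)$, or contains $L_0$. Conversely, all such worlds lie in her class. Define the \textit{threshold} of a world as the supremum of the $k$ such that it $b$-avoids $\omega^{<k}$. A world $\U\ni L_\theta$ has a positive even or infinite threshold, as a lift shows, and it does not $b$-avoid $\Omega$. Now $\tau(s)$ does $b$-avoid $\Omega$, and $\tau(t_a)$ has threshold zero. By Lemma~\ref{lem.probe}, a nonregular world containing $L_0$ has odd threshold. None of these is $E'(b)$-related to $\U$.

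There remain the regular worlds containing $L_0$, which exist by Lemma~\ref{lem.probe}. Bob observes no pairs on either layer, so such a world is $E'(b)$-related to $\U$ iff $\U$ is regular. Thus the formula fails in $\M^1$ iff some regular world contains $L_\theta$. Every set of reals has the form $\lim u$, so by Lemma~\ref{lem.key} this happens iff some set of reals passes $\theta$, that is, iff CH holds.

Finally, as $m\to\infty$, the valuations of the plain states $(0,m)$ converge to a valuation that satisfies $\lambda_{L_\theta}$ and every $p_{b,c}$. In $\overline{\M}$, Bob cannot distinguish it from the current world. By Proposition~\ref{pro.two}, the formula is false in $\M^k$ for $k\geq2$.
\end{proof}

By the theorems of G\"odel and Cohen \cite{Jech03}, ZFC, if consistent, does not decide whether the duality between knowledge and argumentation holds for this model and this formula. The proof works verbatim with any $\Sigma^2_1$ sentence in place of CH.

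\section{One Round Trip vs. Two: The Hierarchy}\label{sec.hie}

To express longer quantifier prefixes we let the two agents alternate, a device familiar from lower bounds for epistemic logic \cite{Halpern92}. Let $i_k$ be $a$ for odd $k$ and $b$ for even $k$.

\begin{definition}[Ladder]
A ladder of height $n$ is a sequence of layers $L_1,\ldots,L_n$ such that $a$ observes $\emptyset$ on $L_1$. On $L_k$, the observation of $i_k$ is called incoming and that of $i_{k+1}$ outgoing. Put
\[\chi_n=\Kh_{i_n}\lambda_{L_n},\qquad\chi_k=\Kh_{i_k}(\lambda_{L_k}\land\neg\chi_{k+1})\quad(1\leq k<n).\]
The ladder expresses a sentence $\Phi$ after $j$ trips iff, in every layered model $\M$ having these among its layers, $\M^j\vDash\chi_1$ is equivalent to $\Phi$.
\end{definition}
The formula $\chi_1$ has depth $n$. In the next three lemmata, the states, membership in observations and equality of observations are all decidable uniformly in the given sentence.

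\begin{lemma}\label{lem.l0}
For $n\geq1$, each $\Sigma^0_n$ sentence is expressed after no trips by a ladder of height $n$.
\end{lemma}
\begin{proof}
Write the sentence as $\exists d_1\neg\exists d_2\cdots\neg\exists d_nR(\bar d)$ with $R$ decidable. Let $L_k$ be a copy of $\omega^k$ for $k<n$, and let $L_n$ be a copy of $R$. On $L_k$, let the incoming observation be $\gamma(d_1,\ldots,d_{k-1})$ and the outgoing one $\gamma(d_1,\ldots,d_k)$. The $k$-th modality then keeps $d_1,\ldots,d_{k-1}$ and chooses $d_k$, subject to $R$ when $k=n$.
\end{proof}

\begin{lemma}\label{lem.l1}
For $n\geq2$, each $\Sigma^2_n$ sentence is expressed after one trip by a ladder of height $n$.
\end{lemma}
\begin{proof}
Take $\theta$ from Lemma~\ref{lem.nf}. For $k\leq n-2$, let $L_k$ be a copy of $\omega^k$ with the observations used in Lemma~\ref{lem.l0}. Let $L_n=L_\theta$ with $i=i_n$. Let $L_{n-1}$ be a probe layer for it, with $M$ the positive \textit{even} numbers and with incoming observation $\gamma(d_1,\ldots,d_{n-2})$.

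Let $\V\ni L_{n-1}$ have marginals $u_1,\ldots,u_{n-1}$, and write $\X_j=\lim u_j$. Suppose $\V$ is regular. By Lemma~\ref{lem.mar}, a world containing $L_\theta$ is $E'(i)$-related to $\V$ iff it is regular and has the same first $n-1$ marginals. So by Lemma~\ref{lem.key}, $\V$ satisfies $\chi_n$ iff $\exists\X_n(\bar\X\text{ passes }\theta)$.

Suppose $\V$ is not regular, and take $m_0$ from Lemma~\ref{lem.probe}. By Remark~\ref{rem.dec}, the plain states with $m=m_0$ are singled out in $L_\theta$ by the values of the propositions $p_{i,\rho}$, so they form a convex set. Together with the sets $(L_\theta)_{j,B}$ for $j<n$ and $B\in u_j$, it forms a centred family. Any world extending this family $i$-avoids the same sets as $\V$. So $\V$ satisfies $\chi_n$. In sum,
\[\M^1,\V\vDash\neg\chi_n\iff\V\text{ is regular and }\neg\exists\X_n(\bar\X\text{ passes }\theta).\]

Now let $1\leq k\leq n-1$. Start at a world containing $L_{k-1}$ with marginals $u_1,\ldots,u_{k-1}$, or at $\tau(s)$ if $k=1$. Agent $i_k$ observes no strings there or on $L_k$. By Lemma~\ref{lem.mar}, the $E'(i_k)$-related worlds containing $L_k$ are exactly those with the same first $k-1$ marginals, and their $k$-th marginal can be any ultrafilter. For $k=n-1$, the world can in addition be chosen regular, by Lemma~\ref{lem.probe}. By downward induction on $k$, the starting world satisfies $\chi_k$ iff
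\[\exists\X_k\neg\exists\X_{k+1}\cdots\neg\exists\X_n(\bar\X\text{ passes }\theta),\]
where $\X_j=\lim u_j$ for $j<k$. The case $k=1$ is the claim.
\end{proof}

\begin{lemma}\label{lem.l2}
For $r\geq1$, each $\Sigma^1_r$ sentence is expressed after two trips by a ladder of height $r+2$.
\end{lemma}
\begin{proof}
By the normal form with set quantifiers \cite[Ch.~16]{Rogers67}, the sentence can be written effectively as
\[\exists Y_1\neg\exists Y_2\cdots\neg\exists Y_r\,\neg\exists j\,\forall l\,R(j,l,\bar Y\cap l).\]
Here $Y_k\subseteq\omega$, the relation $R$ is decidable, and $\bar Y\cap l$ lists the parts of the $Y_k$ below $l$. Put $\delta(Y_1,\ldots,Y_k)=\bigcup_{e=1}^k\{e\}\times Y_e$. The layers are as follows.
\begin{itemize}
    \item For $k\leq r$, $L_k$ consists of the $k$-tuples of finite sets, with incoming observation $\delta(Y_1,\ldots,Y_{k-1})$ and outgoing observation $\delta(Y_1,\ldots,Y_k)$.
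    \item $L_{r+1}$ consists of the triples $(\bar Y,j,m)$ such that $\bar Y$ is an $r$-tuple of finite sets and $R(j,l,\bar Y\cap l)$ holds for all $l\leq m$. The incoming observation is $\delta(\bar Y)\cup\{(0,m)\}$ and the outgoing one is $\{(0,j)\}$.
    \item $L_{r+2}$ has one state, at which both observations are empty.
\end{itemize}
By Proposition~\ref{pro.two} we may work in $\overline{\M}$. Its worlds satisfying $\lambda_L$ correspond to the pointwise limits of the pairs $(o_a(t),o_b(t))$ with $t\in L$. Its relations are equality of the limit observations. For $k\leq r$, the worlds satisfying $\lambda_{L_k}$ therefore correspond to arbitrary $k$-tuples of subsets of $\omega$, and the $k$-th modality acts as $\exists Y_k$.

A world satisfying $\lambda_{L_{r+1}}$ falsifies $\chi_{r+2}$ iff its outgoing observation is nonempty. So $\chi_{r+1}$ holds at the world corresponding to $(Y_1,\ldots,Y_r)$ iff $L_{r+1}$ contains a sequence $(\bar Y^e,j_e,m_e)$ with $\bar Y^e\to\bar Y$, $m_e\to\infty$ and $j_e$ eventually constant. If $j$ is that constant, then $R(j,l,\bar Y\cap l)$ holds for every $l$. Conversely, if this holds for some $j$, then $(\bar Y\cap e,j,e)$ is such a sequence. Hence $\chi_{r+1}$ says $\exists j\forall l\,R(j,l,\bar Y\cap l)$, as required.
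\end{proof}

We now turn to upper bounds, which concern arbitrary computable models.

\begin{lemma}\label{lem.up}
Let $\M$ be computable, and let $\phi=\Kh_i\psi$ have depth at most $n$. Uniformly in $\phi$, the statement $\M^k\vDash\phi$ is:
\begin{enumerate}
    \item $\Sigma^0_n$ if $k=0$.
    \item $\Sigma^2_n$ if $k=1$, and arithmetical if moreover $n=1$.
    \item arithmetical if $k\geq2$ and $n\leq2$, and $\Sigma^1_{n-2}$ if $k\geq2$ and $n\geq3$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each of the three hierarchies, an existential quantifier of the relevant sort, applied to a Boolean combination of formulae of level $n-1$, gives a formula of level $n$. Item~1 follows at once.

For item~2, a convex set is coded by a real, so a world of $\M^1$ is coded by a set of reals. A family of convex sets is a world iff it is centred and no further convex set can be added while keeping it centred. This condition quantifies only over numbers and reals. So do the definition of $\tau(s)$ and, by Lemma~\ref{lem.one}, those of $E'(i)$ and $F'(p)$. Each modality therefore costs one quantifier over sets of reals.

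If $\psi$ is Boolean, then $\M^1\vDash\Kh_i\psi$ iff some $t\in F(O_i)$ satisfies $\psi$, which is arithmetical. Indeed, such a $t$ gives the witness $\tau(t)$. Conversely, a witnessing world contains $F(O_i)$ and one side of each proposition in $\psi$, and these finitely many sets have a common member $t$.

For item~3, work in $\overline{\M}$. The halting set $0'$ decides whether $p\in O_i$, and whether a finite conjunction of literals holds somewhere in $\M$. Hence $\overline{\Val}$ and the relations of $\overline{\M}$ are $\Pi^0_1$ relative to $0'$. By compactness, this class is uniformly closed under existential quantification over $2^P$. So is $\Sigma^0_2$ relative to $0'$, since projection commutes with unions. Thus a formula $\Kh_i\psi$ of depth one defines a $\Pi^0_1(0')$ set. Boolean combinations of such formulae and propositions define $\Sigma^0_2(0')$ sets, and so do the formulae $\Kh_i\psi$ of depth two. All formulae of depth at most two therefore define sets of a fixed arithmetical level. Each further modality costs one quantifier over reals. Finally, the current world is a computable point of $2^P$.
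\end{proof}

We can now state our main result.

\begin{theorem}[Hierarchy Theorem]\label{the.main}
For every computable model with finitely many agents that meets the standing assumptions:
\begin{enumerate}
    \item $T^0_n$ is $\Sigma^0_n$ for $n\geq1$.
    \item $T^1_n$ is $\Sigma^2_n$ for $n\geq2$.
    \item $T^k_n$ is $\Sigma^1_{n-2}$ for $k\geq2$ and $n\geq3$.
\end{enumerate}
The remaining sets $T^k_n$ are arithmetical. There is one computable two-agent observation model $\M$ for which every set in items 1--3 is complete for its class. The sets of all formulae true in $\M$, in $\M^1$ and in $\M^k$ ($k\geq2$) are then many-one equivalent to true first-order, third-order and second-order arithmetic respectively.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem.up}. Let $\M$ be the layered model built from disjoint copies of the ladders of Lemmata~\ref{lem.l0}, \ref{lem.l1} and \ref{lem.l2}, for all sentences of all the classes concerned. The constructions are uniform, so $\M$ is computable. Sending a sentence to the formula $\chi_1$ of its ladder gives each required reduction, with Proposition~\ref{pro.two} covering $k>2$.

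The reductions in both directions are uniform in $n$. Every sentence of first-, second- or third-order arithmetic can be put effectively into the corresponding hierarchy. Every epistemic formula is equivalent to a Boolean combination of propositions and formulae $\Kh_i\psi$. The last claim follows.
\end{proof}

\section{Further Discussion}\label{sec.dis}

We record three consequences concerning the limits of the phenomenon.

\subsection{How Small the Example Is}

Forcing does not change arithmetical truth. By Lemma~\ref{lem.up}, it therefore cannot change the truth in $\M^1$ of a formula of depth one, for any computable $\M$. The same holds for formulae mentioning only one agent, since these reduce to depth one in S5. So Theorem~\ref{the.ch} is optimal both in depth and in the number of agents. Infinitely many propositions are needed as well, since otherwise $\M^1$ is the finite model $\overline{\M}$.

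Neither of the two formulae singled out in \cite{Wang22} would do by itself. The formula $\K_i(p\to q)$ has depth one, and Lemma~\ref{lem.one} gives $\M^1\vDash\K_i\K_jp$ iff $p\in O_i\cap O_j$. It is their combination $\K_i\K_j(p\to q)$ that can depend on CH.

\subsection{The Second Trip}

For the model of Theorem~\ref{the.main}, the theories of $\M$, $\M^1$ and $\M^2$ are pairwise different. Hence the number two in Proposition~\ref{pro.two} cannot be lowered, even up to modal equivalence.

The second trip postpones the dependence on set theory to depth exactly five. Shoenfield's theorem says that $\Sigma^1_2$ sentences are absolute between the universe, its inner models and its forcing extensions \cite{Jech03}. By Lemma~\ref{lem.up}, truth in $\M^2$ is thus absolute up to depth four for computable $\M$. On the other hand, ``there is a nonconstructible real'' is $\Sigma^1_3$, so by Lemma~\ref{lem.l2} it is expressed at depth five.

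\subsection{Finite Approximation}

Every finite submodel of a layered model that contains $s,t_a,t_b$ is again an observation model. By Remark~\ref{rem.fin}, its round trip preserves all formulae. The model of Example~\ref{exa.ch} is therefore an increasing union of finite models with perfect duality, while its own duality for one formula is equivalent to the failure of CH. The mechanical use of the two generations proposed in \cite{Wang22} is unaffected for finite models, but preservation on finite parts does not imply preservation in the limit.

\section{Concluding Remarks}\label{sec.con}

We have determined the worst-case complexity of the knowledge that a computable model acquires by passing through argumentation. One round trip raises it from first-order to third-order arithmetic, with one level of the hierarchy for each modality from depth two onwards. A second trip brings it down to second-order arithmetic, and further trips change nothing.

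Our lower bounds use the fact that every nonempty set of worlds counts as an argument. It would be interesting to know how the table in Section~\ref{sec.int} changes when arguments must be decidable sets. One could also ask for a syntactic description of the individual formulae whose truth after one trip is absolute over all computable models.

\end{document}
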